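# Rates of Convergence for Least Squares Projections onto Arbitrarily Shifted, Convex Cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dykstra (1984) proved that his cyclic projection algorithm remains correct under any translations of the constraint cones which leave them a common point. We ask how much the translations can slow it down. Fix closed, convex cones in $R^n$, and let $e_k$ be the worst relative error during the $k$th cycle, over all data and all such translations. For polyhedral cones we prove that $e_k=O(1/k)$. For cones with a common relative interior point, polyhedral or not, there is a gap. Either a linear independence condition holds and $e_k$ decays geometrically, or $e_k$ eventually lies between positive multiples of $1/k$ and $1/\sqrt k$. Every power in this range occurs. We also find all families of half-spaces for which the decay is geometric in every ordering.

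Key words and phrases: Least squares projections, cones, translations, uniform rates, stalling, dual cones.

AMS Classification numbers: Primary 90C25; Secondary 65K05.

## 1. Introduction.

In many restricted regression problems the form of the constraints is fixed while their right-hand sides change. The constraint region is then $\bigcap_{i=1}^r(K_i-b_i)$, with fixed cones $K_i$ and variable shifts $b_i$. One would like to know how many iterations will suffice before the shifts are known.

Dykstra (1983) gave a cyclic algorithm for projecting onto an intersection of cones. Dykstra (1984) admitted shifts, and Boyle and Dykstra (1986) admitted general closed, convex sets. Han (1988) and Gaffke and Mathar (1989) identified the method with coordinate descent on a dual problem.

For a fixed polyhedral problem the convergence is geometric (Iusem and De Pierro (1990), Luo and Tseng (1993), Deutsch and Hundal (1994), Pang (2017)). Wang and Pong (2024) obtained rates for many curved sets. The constants in these bounds depend on the position of the sets. Indeed, the algorithm can stall for arbitrarily long; see Bauschke, Burachik, Herman and Kaya (2020) and Vestini and Kempf (2025). Estimates which use only a bound on the dual variables give an error of order $k^{-1/2}$ after $k$ cycles (see Beck and Tetruashvili (2013), Chambolle and Pock (2015) and Pang (2016)). Pinto (2023) showed that a modulus of regularity gives a uniform rate, and that such a modulus is needed.

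Our aim is to find the rate which belongs to the cones themselves, namely the worst relative error $e_k$ over all shifts. We prove the following.

- For polyhedral cones, the uniform order $k^{-1/2}$ improves to $1/k$, with no further hypothesis (Theorem 5.1).
- For cones with a common relative interior point, $e_k$ is geometrically small if the spans of the dual cones are independent, in the sense of Section 2. Otherwise $c/k\le e_k\le A/\sqrt k$ for large $k$ (Theorem 4.2).
- Half-spaces give geometric decay in every ordering exactly when their normals form two orthogonal groups, one linearly independent and the other without acute angles (Theorem 5.2).
- For two or more translates of one cone, $e_k=o(k^{-1/2})$ exactly when the cone is polyhedral (Theorem 6.1).
- Every rate $k^{-\gamma}$ with $1/2\le\gamma\le1$ occurs for two cones in $R^3$ with a common interior point. Without that condition every $\gamma>1$ occurs as well (Theorems 6.1 and 6.2).

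For example, take the cones of arrays with nondecreasing rows and with nondecreasing columns, as in Dykstra and Robertson (1982). They have a common interior point. Their duals span the arrays with zero row sums and with zero column sums, and these spaces overlap once the array is at least $2\times2$. Hence $e_k$ has exact order $1/k$, although each individual problem converges geometrically. In contrast, the usual constraints for monotone or concave regression in one variable have independent normals, so one geometric bound serves for all shifts.

Theorem 4.1 and the upper bounds in Theorem 4.2 adapt known arguments from the papers above. The remaining results appear to be new.

## 2. Notation and Setting.

We write $(x,y)$ for a fixed inner product on $R^n$, and give $(R^n)^r$ the sum of these inner products. The projection of $f$ onto a closed, convex set $C$ is $P(f|C)$. Both $P(f|C)$ and $f-P(f|C)$ are monotone, nonexpansive functions of $f$.

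The dual of a closed, convex cone $K$ is $K^*=\{y:(y,x)\le0\ \ \forall x\in K\}$. We have

$$P(f|K-b)=P(f+b|K)-b. \tag{2.1}$$

The residual $f-P(f|K-b)$ lies in $K^*$ and is orthogonal to $P(f|K-b)+b$.

Fix closed, convex cones $K_1,\dots,K_r$. A shift $b=(b_1,\dots,b_r)$ is *admissible* if the sets $C_i=K_i-b_i$ have a nonempty intersection $C$. Put $M_i=\operatorname{span}K_i^*$ and

$$W=\Big\{z\in\prod M_i:\sum z_i=0\Big\},\qquad Z=\Big\{z\in\prod K_i^\perp:\sum z_i=0\Big\}.$$

Then $Z\subset W$, and we call the cones *independent* if $W=Z$. For cones with interior points, this says that the sum of the $M_i$ is direct.

The letters $A$ and $c$ denote positive constants which depend only on the cones and may change from line to line. We write $e_k\asymp f_k$ if $cf_k\le e_k\le Af_k$ for all large $k$.

## 3. The Algorithm.

Given $g$, set $g_{0,r}=g$ and $y_{0,i}=0$. For $k\ge1$, set $g_{k,0}=g_{k-1,r}$ and

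$$g_{k,i}=P(g_{k,i-1}+y_{k-1,i}\,|\,C_i),\qquad y_{k,i}=g_{k,i-1}+y_{k-1,i}-g_{k,i},\qquad 1\le i\le r. \tag{3.1}$$

The $y_{k,i}$ are the negatives of the increments $I_{k,i}$ of Dykstra (1984). His theorem says that $g_{k,i}\to g^*=P(g|C)$ for every admissible shift. We define

$$E_k=\max_{1\le i\le r}\|g_{k,i}-g^*\|,\qquad e_k=\sup\frac{E_k}{\|g-g^*\|},$$

where the supremum is over admissible $b$ and $g\notin C$. (An empty supremum is $0$.) By (2.1), the first $k$ cycles are Lipschitz functions of $(g,b)$, with a constant depending only on $k$ and $r$.

By translating and scaling, we may *normalize* a problem so that $g^*=0$ and $\|g\|=1$. We do so unless we say otherwise. Let $h_i\ge0$ be the support function of $C_i$, and put

$$F(y)=\tfrac12\Big\|g-\sum y_i\Big\|^2+\sum h_i(y_i),\qquad F_k=F(y_k),\qquad y_k=(y_{k,1},\dots,y_{k,r}),$$

$$a_k=\sum_i\|y_{k,i}-y_{k-1,i}\|,\qquad d_{k,i}=g_{k,i}-g_{k,r}=\sum_{j>i}(y_{k,j}-y_{k-1,j}).$$

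Thus $F_0=1/2$ and $\|d_{k,i}\|\le a_k$.

We have $g_{k,r}=g-\sum y_{k,i}$, and $y_{k,i}$ is normal to $C_i$ at $g_{k,i}$. Consequently

$$F_k=\tfrac12\|g_{k,r}\|^2+\sum_i(g_{k,i},y_{k,i}), \tag{3.2}$$

$$d_k=(d_{k,1},\dots,d_{k,r})\in\partial F(y_k),\qquad g_{k,r}=P\Big(g\,\Big|\bigcap_i(C_i-d_{k,i})\Big). \tag{3.3}$$

So each cycle exactly solves a problem with different shifts.

Each step of (3.1) minimizes $F$ in one block, in which $F$ is strongly convex with modulus one. Hence

$$F_{k-1}-F_k\ge \frac{a_k^2}{2r},\qquad E_k\le\|g_{k,r}\|+a_k\le\sqrt{8rF_{k-1}}. \tag{3.4}$$

Finally, $g_{k,i}=P(g_{k,i}+y_{k,i}|C_i)$ gives $\|g_{k+1,i}\|\le\|g_{k+1,i-1}\|+2E_k$. Therefore

$$E_{k+1}\le(2r+1)E_k,\qquad k\ge1. \tag{3.5}$$

Relations (3.2)–(3.5) hold for any closed, convex $C_i$ with $g^*=0$. They also hold from any start $y_0$ with $F(y_0)<\infty$, if we take $g_{0,r}=g-\sum y_{0,i}$.

## 4. Proof of the Rates for General Cones.

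We begin with a standard estimate.

**Lemma 4.1.** If $F_k\le Aa_k$ for all $k\ge 1$, then $F_k=O(1/k)$ and $E_k=O(k^{-1/2})$, with constants depending only on $A$ and $r$.

**Proof.** By (3.4), $F_{k-1}-F_k\ge cF_k^2$. Suppose $F_k>0$. The difference $1/F_k-1/F_{k-1}$ is at least $c/2$ if $F_k\ge F_{k-1}/2$, and at least $1/F_{k-1}\ge2$ otherwise. Add these inequalities and use (3.4). ∎

Following Hoffman (1952), we consider the bound

$$\operatorname{dist}(x,C)\le H\max_i\operatorname{dist}(x,C_i)\quad\text{for all } x \text{ and all admissible } b. \tag{4.1}$$

**Theorem 4.1.** If (4.1) holds for some $H$, then $e_k\to0$, and $e_k=O(k^{-1/2})$ when $r=2$. Otherwise $e_k\ge1$ for every $k$.

**Proof.** If (4.1) fails, there are normalized problems with $\eta=\max_i\operatorname{dist}(g,C_i)$ arbitrarily small. Changing each $b_i$ by at most $\eta$ puts $g$ in every set, so that all iterates equal $g$. Lipschitz dependence on $b$ gives $E_k\to1$ as $\eta\to0$, for each fixed $k$.

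Suppose (4.1) holds. Since $(g,x)\le0$ on $C$, we have $(g,g_{k,r})\le\operatorname{dist}(g_{k,r},C)\le Ha_k$. Then (3.2) gives

$$F_k=(g,g_{k,r})-\tfrac12\|g_{k,r}\|^2+(d_k,y_k)\le a_k\Big(H+\sum_i\|y_{k,i}\|\Big). \tag{4.2}$$

By (3.4), $\sum a_m^2\le r$, so $\sum_i\|y_{k,i}\|\le\sqrt{rk}$. As $F_k$ is nonincreasing,

$$F_k^2\sum_{m\le k}(H+\sqrt{rm})^{-2}\le r.$$

The series diverges, and so $e_k\to0$.

The inequality $(g,x)\le H\sum\operatorname{dist}(x,C_i)$ holds for all $x$, with equality at $0$. By the subdifferential sum rule, $g=\sum y_i^*$ with $y_i^*$ normal to $C_i$ at $0$ and $\|y_i^*\|\le H$. When $r=2$, the maps $y_{k-1,2}\mapsto y_{k,1}\mapsto y_{k,2}$ are nonexpansive and send $y_2^*\mapsto y_1^*\mapsto y_2^*$. Hence $\|y_{k,i}\|\le2H$, and Lemma 4.1 applies to (4.2). ∎

We now come to the gap. To prove the lower bound, we use Brouwer's theorem to find a small shift for which the $y_{k,i}$ lie well inside the dual cones. There the algorithm behaves like cyclic projection onto flats with no common point.

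**Theorem 4.2.** Suppose the relative interiors of the $K_i$ have a common point.

i) If the cones are independent, then $e_k\le A\theta^k$ for some $\theta<1$.

ii) Otherwise $c/k\le e_k\le A/\sqrt k$ for all large $k$.

**Proof.** Write $|y|=\operatorname{dist}(y,Z)$. Suppose $z\in\prod K_i^*$ and $\sum z_i=0$. Each $z_i$ is then orthogonal to the common relative interior point, and hence to $K_i$. Thus $z\in Z$. Since $\prod K_i^*$ is invariant under translation by $Z$, compactness gives

$$|y|\le A\Big\|\sum y_i\Big\|,\qquad y\in\prod K_i^*. \tag{4.3}$$

*Upper bounds.* As $\|g_{k,r}\|^2\le2F_k\le1$, (4.3) gives $|y_k|\le A$. In a normalized problem $C_i\subset\operatorname{span}K_i$, so both $(g_{k,1},\dots,g_{k,r})$ and $d_k$ are orthogonal to $Z$. By (3.2) and the convergence of the algorithm, $F_m\to0$. By (3.3),

$$F_k-F_m\le(d_k,y_k-y_m)\le\sqrt r\,a_k\,|y_k-y_m|. \tag{4.4}$$

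Letting $m\to\infty$ and using Lemma 4.1, we obtain $F_k\le A/k$ and $e_k\le A/\sqrt k$.

If $W=Z$, then (4.3) holds throughout $\prod M_i$, so $|y_k-y_m|\le A\|g_{k,r}-g_{m,r}\|$. Now (4.4) gives $F_k\le Aa_k\sqrt{F_k}$. By (3.4), $F_k\le A(F_{k-1}-F_k)$, which proves i).

*Choice of the shift.* Suppose $V=W\cap Z^\perp\ne\{0\}$. Choose $y_i^\circ\in\operatorname{ri}K_i^*$ and fix $g=\sum y_i^\circ$. Here $g\ne0$, since otherwise $y^\circ\in Z$, every $K_i^*$ is a subspace, and $W=Z$. From now on we do not normalize. Choose $\rho>0$ so that

$$y\in\prod M_i,\quad |y-y^\circ|\le\rho\quad\Longrightarrow\quad y_i\in\operatorname{ri}K_i^*\ \text{ for all } i.$$

The admissible shifts form the convex cone $\prod K_i+\{(x,\dots,x):x\in R^n\}$. Its dual is $Z$, so its closure is the subspace $Z^\perp$, and it therefore equals $Z^\perp$. The function $b\mapsto\|g-g^*\|$ is finite and convex on $V$, hence continuous. Its value at $0$ is $\|g\|$.

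Let $b\in V$ and $\|b\|\le1$. On $\prod K_i^*$, the function $F$ of the problem translated by $-g^*$ differs by a constant from $\frac12\|g-\sum y_i\|^2-(b,y)$. This $F$ is nonnegative, and at $y_j$ it is at most $A/j$. Comparing $y_j$ with $y^\circ+\rho b/\|b\|$, or with $y^\circ$ if $b=0$, gives a constant $A_1$ such that

$$\tfrac12\|g_{j,r}\|^2+\rho\|b\|-(b,y_j-y^\circ)\le A_1/j. \tag{4.5}$$

Let $k$ be large, and restrict $b$ to the ball $\|b\|\le2A_1/(\rho k)$ in $V$. Since $|y_j|$ is bounded and $b\perp Z$, (4.5) and (3.4) give

$$\|g_{j,r}\|+a_j\le A/\sqrt j,\qquad 1\le j\le k. \tag{4.6}$$

On the boundary of the ball, (4.5) gives $(b,y_k-y^\circ)>0$. By Brouwer's theorem, the continuous map $b\mapsto P(y_k-y^\circ|V)$ vanishes at some $\bar b$ in the ball. The map $z\mapsto\sum z_i$ is injective on the orthogonal complement of $W$ in $\prod M_i$, and it sends $y_k-y^\circ$ to $-g_{k,r}$. Therefore

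$$|y_k-y^\circ|\le A/\sqrt k\qquad\text{for the shift }\bar b. \tag{4.7}$$

*Interior cycles.* Call cycle $m$ *interior* if $|y_m-y^\circ|\le\rho$. In such a cycle $g_{m,i}+b_i\in K_i$ is orthogonal to a relative interior point of $K_i^*$, and so to $M_i$. Since $b_i\in M_i$ and $\sum b_i=0$, we get $\sum_i(g_{m,i}-g^*,b_i)=-\|b\|^2$. Thus

$$E_m\ge\|b\|/\sqrt r\qquad\text{in an interior cycle.} \tag{4.8}$$

Also $g_{m,i-1}-g_{m,i}\in M_i$. Hence $g_{m,i}=Q_ig_{m,i-1}-b_i$, where $Q_i$ is the projection onto $M_i^\perp$. All iterates lie in $M=\sum M_i$. On $M$ the product $Q_r\cdots Q_1$ has norm $\theta<1$, because a vector whose norm it preserves is orthogonal to every $M_i$. An interior cycle therefore satisfies

$$\|g_{m,r}\|\le\theta\|g_{m-1,r}\|+r\|b\|,\qquad a_m\le2r\big(\|g_{m-1,r}\|+r\|b\|\big).$$

If cycles $j+1,\dots,m$ are interior and $m\le k$, summation gives a constant $A_2$ with

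$$a_{j+1}+\dots+a_m\le A_2\big(\|g_{j,r}\|+k\|b\|\big). \tag{4.9}$$

Fix $c_0=\min\{\rho/(10A_2),\,2A_1/\rho\}$. By (4.6), there is a $j_0$, independent of $k$ and $b$, such that $a_j$ and $A_2\|g_{j,r}\|$ are at most $\rho/10$ for $j_0\le j\le k$. We claim the following.

> (∗) If $\|b\|\le c_0/k$ and $|y_j-y^\circ|\le\rho/2$ for some $j\in[j_0,k]$, then all cycles in $[j_0,k]$ are interior, and $|y_k-y_{j_0}|\le\rho/5$.

To see this, take the longest run of interior cycles in $[j_0,k]$ which contains $j$. By (4.9), $y_m$ moves by at most $\rho/5$ along the run. Any adjacent index $m\in[j_0,k]$ then has $|y_m-y^\circ|\le\rho/2+\rho/5+\rho/10<\rho$. So the run is all of $[j_0,k]$.

*Conclusion.* If $\|\bar b\|\ge c_0/k$, then (4.7) and (4.8) give $e_k\ge c/k$. Otherwise (4.7) and (∗) give $|y_{j_0}-y^\circ|\le\rho/4$ for the shift $\bar b$, once $k$ is large. Take any $b\in V$ of norm $c_0/k$. Since $j_0$ is fixed, Lipschitz dependence gives $|y_{j_0}-y^\circ|\le\rho/2$ for this shift when $k$ is large. By (∗) its $k$th cycle is interior, and (4.8) again gives $e_k\ge c/k$. ∎

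## 5. Proof of the Rates for Polyhedral Cones.

Here we allow somewhat more than shifts. Fix unit vectors $u_1,\dots,u_N$ and a partition $J_1,\dots,J_r$ of their indices, and let

$$C_i=\{x:(u_j,x)\le s_j,\ j\in J_i\}. \tag{5.1}$$

The $s_j$ are arbitrary, subject to $C\neq\emptyset$. Constants in this section depend only on the $u_j$ and the partition. The first lemma is known (see Yen (1995)).

**Lemma 5.1.** There is a $\Gamma$ with the following property, for every $f$ and every index set $J$. If $s$ is replaced by $s'$, the projection of $f$ onto $\{x:(u_j,x)\le s_j,\ j\in J\}$ moves by at most $\Gamma\max_j|s_j-s_j'|$, provided both sets are nonempty.

**Proof.** For each linearly independent subfamily, project $f$ onto the flat on which its constraints are equalities. The result is linear in $(f,s)$. It is the required projection on the closed, convex set of $s$ for which it is feasible and has nonnegative multipliers. By Carathéodory's theorem, these finitely many sets cover the segment from $s$ to $s'$. ∎

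Together with (3.3), this gives

$$E_k\le(\Gamma+1)a_k. \tag{5.2}$$

The bound holds from any start and for any subfamily of the constraints.

In a normalized problem all $s_j\ge0$. The next lemma shows that the error can stall only when it is comparable to one of these numbers.

**Lemma 5.2.** There are constants $\ell\in\mathbb N$ and $L>1$ with the following property. If $k\ge1$, $t>0$, $E_k\le t$, and no $s_j$ lies in $(t/L,Lt]$, then $E_{k+\ell}\le t/2$.

**Proof.** We choose $\ell$ below, and then put $L=\max\{(2r+1)^\ell,\,2^{r\ell+2}\Gamma\}$.

By (3.5), the iterates of cycles $k,\dots,k+\ell$ have norm at most $Lt$. Constraints with $s_j>Lt$ are inactive at these points and at $0$. Deleting them changes neither the next $\ell$ cycles nor the solution. Each $y_{k,i}$ is a nonnegative combination of the remaining normals of $C_i$.

Replace the remaining $s_j$, all at most $t/L$, by zero. The solution is still $0$, because $g$ is a nonnegative combination of normals with $s_j=0$. Run this new problem from $y_k$, and mark its quantities with tildes. Its sets are cones, so $\tilde F_m=\frac12\|\tilde g_{m,r}\|^2$ for $m\ge k$. By (3.4) and (5.2),

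$$\|\tilde g_{m-1,r}\|^2-\|\tilde g_{m,r}\|^2\ge\alpha\tilde E_m^2\ge\alpha\|\tilde g_{m,r}\|^2,\qquad \alpha=\frac1{r(\Gamma+1)^2}.$$

Hence $\tilde E_{k+\ell}^2\le\alpha^{-1}(1+\alpha)^{1-\ell}t^2$. Choose $\ell$ so that this is at most $t^2/16$.

It remains to compare the two runs. A step replaces $y_i$ by the residual of $g-\sum_{j\ne i}y_j$ from $C_i$. By Lemma 5.1, it changes the discrepancy $\epsilon=\sum\|y_i-\tilde y_i\|$ to at most $2\epsilon+\Gamma t/L$. Throughout the $r\ell$ steps, the iterates therefore differ by at most $2^{r\ell}\Gamma t/L\le t/4$. ∎

**Theorem 5.1.** For the sets (5.1), all $g$, and all right-hand sides with $C\ne\emptyset$,

$$\sum_{k\ge1}E_k\le A\|g-g^*\|\qquad\text{and}\qquad E_k\le\frac Ak\|g-g^*\|.$$

In particular, $e_k=O(1/k)$ for every family of polyhedral cones.

**Proof.** Normalize. Call a level $t=2^{-\nu}$, $\nu\in\mathbb Z$, *good* if no $s_j$ lies in $(t/L,Lt]$. Whatever the $s_j$ may be, at most $B=N\lceil2\log_2L+1\rceil$ levels are not good.

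If $t$ is good and $E_k\le t$, repeated use of Lemma 5.2 and (3.5) shows that all later errors are at most $Lt$. If $E_k>0$, there is a good level between $E_k$ and $2^{B+1}E_k$. If $E_k=0$, all later errors vanish by (3.5). Hence

$$E_m\le QE_k\quad\text{for } m\ge k\ge1,\qquad Q=2^{B+1}L. \tag{5.3}$$

For $\nu\ge0$, let $k_\nu$ be the first $k\ge1$ with $E_k\le t=2^{-\nu}$. It exists by (3.4) and (5.2). Put $S_\nu=1+\sum_{k=1}^{k_\nu}E_k$. The first cycle consists of ordinary projections, so $k_0=1$ and $S_0\le2$.

With $E_0=1$, we have $a_k\le E_{k-1}+(2r-1)E_k$. Thus $\sum_i\|y_{k_\nu,i}\|\le2rS_\nu$, and (3.2) gives $F_{k_\nu}\le3rtS_\nu$. By (3.4) and (5.2), each cycle strictly between $k_\nu$ and $k_{\nu+1}$ lowers $F$ by at least $ct^2$. Therefore $k_{\nu+1}-k_\nu\le1+AS_\nu/t$. By (5.3) there is a constant $A_3\ge1$ such that

$$S_{\nu+1}\le A_3S_\nu\qquad\text{at every level.}$$

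At a good level $k_{\nu+1}-k_\nu\le\ell$, so

$$S_{\nu+1}\le S_\nu+\ell Q2^{-\nu}.$$

The first estimate is needed at most $B$ times. Hence $S_\nu\le A_3^B(2+2\ell Q)$ for all $\nu$, which bounds $\sum E_k$. Finally, (5.3) gives $kE_k\le Q\sum_{m=1}^kE_m$. ∎

For half-spaces we can classify the families without assuming a common interior point. The new geometric cases include boxes, and simplices with no obtuse dihedral angle.

**Theorem 5.2.** Let $K_i=\{x:(u_i,x)\le0\}$ with $\|u_i\|=1$. Suppose the $u_i$ can be divided into two mutually orthogonal groups, possibly empty, such that

i) the first group is linearly independent, and

ii) $(u_i,u_j)\le0$ for all $i\ne j$ in the second group.

Then $e_k$ decays geometrically for every ordering of the half-spaces. If there is no such division, then $e_k\asymp1/k$ for some ordering.

**Proof.** Suppose the division exists. The algorithm acts separately on the spans of the two groups, and Theorem 4.2 i) covers the first. For the second we use the monotonicity familiar from linear complementarity (see Cottle, Pang and Stone (1992)). Writing $y_i=\lambda_iu_i$, a step is

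$$\lambda_i\leftarrow\max\Big\{0,\ (u_i,g)-s_i-\sum_{j\ne i}(u_i,u_j)\lambda_j\Big\}.$$

This is nondecreasing in each $\lambda_j$, and it fixes every Kuhn–Tucker vector $\lambda^*$. Starting from zero, we therefore always have $0\le\lambda\le\lambda^*$. Choose $\lambda^*$ supported on linearly independent normals. The other constraints never move the iterate, and omitting them leaves the solution unchanged. Theorem 4.2 i), applied to the finitely many independent subfamilies, gives a uniform geometric bound.

Suppose there is no division. By Theorem 5.1, only a lower bound is needed. A lower bound for a subfamily is enough, since the other $s_i$ can be taken very large.

If some minimal dependent set has a linear relation with coefficients of both signs, its half-spaces have a common interior point by Gordan's theorem. Theorem 4.2 ii) then applies. So assume that every minimal dependent set has a relation with positive coefficients.

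Some member of such a set must have a positive inner product with another normal. Otherwise, taking inner products with its relation would show that each such set is orthogonal to all normals outside it. The union of these sets could then serve as the second group.

We may thus order the normals so that

$$\sum c_iu_i=0,\qquad c_i\ge0,\qquad\sum c_i=1,\qquad \eta=c_1(u_1,u_2)>0.$$

Take $g=u_2$, $s_2=0$, and $s_i=\delta=\eta/(2k)$ for $i\ne2$. Then $g^*=0$. In every cycle $m$,

$$\delta\ge\sum_ic_i(u_i,g_{m,i})=\sum_ic_i(u_i,d_{m,i})=\sum_{i<j}c_i(u_i,y_{m,j}-y_{m-1,j}).$$

Addition gives $\sum_{i<j}c_i(u_i,y_{k,j})\le\eta/2$. If $E_k<\delta$, then $y_{k,j}=0$ for $j\ne2$, and $y_{k,2}=g-g_{k,r}=\lambda u_2$ with $\lambda>1/2$. The sum would equal $\lambda\eta>\eta/2$. Hence $e_k\ge\eta/(2k)$. ∎

## 6. Proof that the Other Rates Occur.

**Theorem 6.1.** Let $r\ge2$ and $K_1=\dots=K_r=K$.

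i) If $K$ is a subspace, then $e_k=0$.

ii) If $K$ is polyhedral and not a subspace, then $e_k\asymp1/k$.

iii) If $K$ is not polyhedral, then $0<\limsup\sqrt k\,e_k<\infty$. For a circular cone in $R^3$, $e_k\asymp k^{-1/2}$.

**Proof.** Intersecting translates of a subspace coincide, which gives i). Otherwise choose $v\in K^*\setminus K^\perp$. Then $(v,-v,0,\dots,0)\in W\setminus Z$. Theorems 4.2 and 5.1 give ii) and the upper bound in iii).

For the lower bound in iii), work in the span of $K$. A closed, convex set with interior is the intersection of its supporting half-spaces at points with a unique supporting hyperplane (Rockafellar (1970), Theorem 18.8). Since $K$ is not polyhedral, there are infinitely many of these half-spaces. So there are such points $x,x'$ whose unit normals $u,u'$ make an arbitrarily small angle $\phi>0$.

Take $g=u'$, $C_1=K-tx$ and $C_2=\dots=C_r=K-tx'$, with $t>0$. Then $g^*=0$, and steps $3,\dots,r$ do nothing. As $t\to\infty$, $C_1$ and $C_2$ increase to dense subsets of the half-spaces with normals $u$ and $u'$. The first $k$ cycles converge to those for the two half-spaces. For these, induction gives

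$$y_{k,2}=(1-\cos^{2k}\phi)\,u',\qquad g_{k,1}=\cos^{2k-2}\phi\,(u'-u\cos\phi).$$

Thus $e_k\ge\sin\phi\,\cos^{2k-2}\phi$, and we take $k=\lceil\phi^{-2}\rceil$. For a circular cone, $\phi=k^{-1/2}$ is available for all large $k$. ∎

The last theorem fills the range allowed by Theorem 4.2. It also shows that the gap there can fail without the relative interior hypothesis. Give $R^3$ its usual inner product, and for $1<q<\infty$ let

$$K^{(q)}=\{(x_0,x_1,x_2):x_0\ge(|x_1|^q+|x_2|^q)^{1/q}\}.$$

**Theorem 6.2.** Let $r=2$ and $K_2=\{x:x_1\le0\}$. Then $e_k\asymp k^{-q/2}$ in each of the following cases:

i) $K_1=K^{(q)}$ and $1<q\le2$;

ii) $K_1=K^{(q)}\cap\{x:x_1\ge0\}$ and $1<q<\infty$.

**Proof.** Put $K=K^{(q)}$, $p=q/(q-1)$, $u=(0,1,0)$ and $\omega=k^{-1/(2p-2)}$. Then $\omega^p=\omega/\sqrt k=k^{-q/2}$, and $K^*=\{z:-z_0\ge\|(z_1,z_2)\|_p\}$.

We first take $K_1=K$, with any $q$. Translate so that $C_1=K$ and $C_2=\{x_1\le\beta\}$, and scale so that $\|g-g^*\|=1$. Define

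$$x(\lambda)=P(g-\lambda u|K),\qquad z(\lambda)=g-\lambda u-x(\lambda),\qquad\psi(\lambda)=x_1(\lambda)-\beta.$$

Both $\psi$ and $z_1$ are nonincreasing and $1$-Lipschitz.

If $\psi(0)\le0$, every iterate is exact. Otherwise $y_{j,2}=\lambda_ju$, where

$$\lambda_0=0,\qquad\lambda_{j+1}=\lambda_j+\psi(\lambda_j),\qquad g_{j+1,1}=x(\lambda_j).$$

The $\lambda_j$ cannot pass a zero of $\psi$, and they are bounded by (4.3). So they increase to the least zero $\lambda^*\le A$. We have $x(\lambda^*)=g^*$, and $\|z\|\le A$ on $[0,\lambda^*]$. Since $g_{k,2}=g_{k,1}-\psi(\lambda_{k-1})u$, we also have $E_k\le2\|g_{k,1}-g^*\|$.

In case ii), admissibility means $\beta\ge0$. If the coordinate $g_1$ is nonpositive, every iterate is exact. Otherwise $\psi(g_1)=-\beta\le0$, so $\lambda_j\le g_1$, and the iterates agree with those for $K$. Thus case ii) amounts to the problem for $K$ with $\beta\ge0$.

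*Two inequalities.* If $x$ and $z$ are nonzero, their orthogonality forces equality in Hölder's inequality. Hence

$$x_1z_1\ge0,\qquad |x_1|/x_0=(|z_1|/|z_0|)^{p-1}. \tag{6.1}$$

For almost every $\lambda$ we have $x'+z'=-u$, and $(x',z')\ge0$ by monotonicity of normals. Also $(z',x)=0$, since $(z(\mu),x(\lambda))$ is largest at $\mu=\lambda$. Thus $-\psi'=(x',x'+z')$ and $(x',x)=-x_1$. Almost everywhere on $[0,\lambda^*]$ we obtain

$$|\psi'|\ge\|x'\|^2,\qquad\text{and}\qquad\|x'\|\ge\frac{|x_1|}{\|x\|}\ge c|z_1|^{p-1}\ \text{ where } x\ne0. \tag{6.2}$$

With $D=\lambda^*-\lambda$, the Cauchy–Schwarz inequality then gives

$$\|x(\lambda)-g^*\|^2\le D\,\psi(\lambda). \tag{6.3}$$

*Upper bound.* If $x$ vanishes somewhere on $[0,\lambda^*)$, its zero set is an interval $|\lambda-g_1|\le\sigma$, on which $z_1=g_1-\lambda$. Otherwise put $\sigma=0$; this always happens in case ii). On $[0,\lambda^*)$ we then have $|z_1|\le\sigma$ where $x=0$, and $|z_1|\ge\sigma$ where $x\ne0$.

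We claim that $\psi(\lambda)\ge cD^{2p-1}$ whenever $D\ge8\sigma$. This is clear if $\psi(\lambda)\ge D/4$, because $D\le A$. Suppose $\psi(\lambda)<D/4$. Since $x_1+z_1=g_1-\lambda$, the part of $[\lambda,\lambda^*]$ where $|z_1|\le D/8$ has length at most $D/4+\psi(\lambda)<D/2$. On the rest, (6.2) gives $|\psi'|\ge cD^{2p-2}$. This proves the claim.

So $D_j=\lambda^*-\lambda_j$ satisfies $D_{j+1}\le D_j-cD_j^{2p-1}$ while $D_j\ge8\sigma$. Each such step raises $D_j^{2-2p}$ by at least a constant. Thus $D_{\lfloor k/2\rfloor}\le A\max(\sigma,\omega)$ for $k\ge2$. The steps $\psi(\lambda_j)$ are nonincreasing, and therefore

$$\psi(\lambda_{k-1})\le A\max(\sigma,\omega)/k.$$

If $\sigma\le\omega$, then (6.3) gives $E_k\le A\omega/\sqrt k=A\omega^p$. If $\sigma>\omega$, we are in case i), so $p\ge2$. Now (6.2) gives $\|x'\|\le A\sigma^{1-p}|\psi'|$ almost everywhere. Integration yields

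$$E_k\le A\sigma^{2-p}/k\le A\omega^{2-p}/k=A\omega^p.$$

*Lower bound.* In both cases take $\beta=0$ and $g=(-1,\,2\omega,\,(1-\omega^p)^{1/p})$, without rescaling. Then $g-\lambda u\in K^*$ exactly when $\omega\le\lambda\le3\omega$. On $[0,\omega)$, (6.1) gives $x_1>0$. So $\lambda^*=\omega$, $g^*=0$ and $\|g\|\le3$.

On this interval $|z_0|\ge1$ and $0\le z_1\le2\omega$. By (6.1) and (6.3), $\psi\le(2\omega)^{p-1}\sqrt{D\psi}$, that is, $\psi\le4^{p-1}D/k$. Hence $D_{k-1}\ge c\omega$ for large $k$.

The function $f\mapsto f_0+\|(f_1,f_2)\|_p$ is Lipschitz and is nonpositive on $K^*$. At $g-\lambda_{k-1}u$ its value is

$$\big(1+(\omega+D_{k-1})^p-\omega^p\big)^{1/p}-1\ge c\omega^p.$$

It follows that $E_k\ge\|x(\lambda_{k-1})\|=\operatorname{dist}(g-\lambda_{k-1}u,K^*)\ge c\omega^p$. ∎

Two questions about cones without a common relative interior point are not settled here. The first is whether polyhedral cones in a fixed order can have a rate strictly between geometric and $1/k$. The second is the best rate in Theorem 4.1 for nonpolyhedral families with $r\ge3$.

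## REFERENCES

1. Bauschke, H.H., Burachik, R.S., Herman, D.B., and Kaya, C.Y. (2020). "On Dykstra's Algorithm: Finite Convergence, Stalling, and the Method of Alternating Projections," arXiv:2001.06747.
2. Beck, A. and Tetruashvili, L. (2013). "On the Convergence of Block Coordinate Descent Type Methods," *SIAM Journal on Optimization*, 23, 2037–2060.
3. Boyle, J.P. and Dykstra, R.L. (1986). "A Method for Finding Projections onto the Intersection of Convex Sets in Hilbert Spaces," *Lecture Notes in Statistics*, 37, 28–47.
4. Chambolle, A. and Pock, T. (2015). "A Remark on Accelerated Block Coordinate Descent for Computing the Proximity Operators of a Sum of Convex Functions," *SMAI Journal of Computational Mathematics*, 1, 29–54.
5. Cottle, R.W., Pang, J.-S., and Stone, R.E. (1992). *The Linear Complementarity Problem*, Boston: Academic Press.
6. Deutsch, F. and Hundal, H. (1994). "The Rate of Convergence of Dykstra's Cyclic Projections Algorithm: The Polyhedral Case," *Numerical Functional Analysis and Optimization*, 15, 537–565.
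7. Dykstra, R.L. (1983). "An Algorithm for Restricted Least Squares Regression," *Journal of the American Statistical Association*, 78, 837–842.
8. Dykstra, R.L. (1984). "An Algorithm for Least Squares Projections onto the Intersection of Shifted, Convex Cones," Technical Report 103, University of Iowa.
9. Dykstra, R.L. and Robertson, T. (1982). "An Algorithm for Isotonic Regression for Two or More Independent Variables," *Annals of Statistics*, 10, 708–716.
10. Gaffke, N. and Mathar, R. (1989). "A Cyclic Projection Algorithm via Duality," *Metrika*, 36, 29–54.
11. Han, S.-P. (1988). "A Successive Projection Method," *Mathematical Programming*, 40, 1–14.
12. Hoffman, A.J. (1952). "On Approximate Solutions of Systems of Linear Inequalities," *Journal of Research of the National Bureau of Standards*, 49, 263–265.
13. Iusem, A.N. and De Pierro, A.R. (1990). "On the Convergence Properties of Hildreth's Quadratic Programming Algorithm," *Mathematical Programming*, 47, 37–51.
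14. Luo, Z.-Q. and Tseng, P. (1993). "Error Bounds and Convergence Analysis of Feasible Descent Methods: A General Approach," *Annals of Operations Research*, 46, 157–178.
15. Pang, C.H.J. (2016). "The Supporting Halfspace-Quadratic Programming Strategy for the Dual of the Best Approximation Problem," arXiv:1601.01174.
16. Pang, C.H.J. (2017). "Nonasymptotic and Asymptotic Linear Convergence of an Almost Cyclic SHQP Dykstra's Algorithm for Polyhedral Problems," arXiv:1707.03081.
17. Pinto, P. (2023). "On the Finitary Content of Dykstra's Cyclic Projections Algorithm," arXiv:2306.09791.
18. Rockafellar, R.T. (1970). *Convex Analysis*, Princeton: Princeton University Press.
19. Vestini, C. and Kempf, I. (2025). "Fast-Forwarding Stalling in Dykstra's Algorithm," arXiv:2511.18132.
20. Wang, X. and Pong, T.K. (2024). "Convergence Rate Analysis of a Dykstra-Type Projection Algorithm," *SIAM Journal on Optimization*, 34; arXiv:2301.03026.
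21. Yen, N.D. (1995). "Lipschitz Continuity of Solutions of Variational Inequalities with a Parametric Polyhedral Constraint," *Mathematics of Operations Research*, 20, 695–708.
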